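\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\matr}[1]{\mathbf{#1}}
\newcommand{\cvec}[1]{\tilde{\boldsymbol{#1}}}
\newcommand{\cmat}[1]{\tilde{\mathbf{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\kh}{k+\frac{1}{2}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A short proof of the multigrid form of the parallel full
approximation scheme in space and time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parallel full approximation scheme in space and time (PFASST) integrates
several time steps at once and is specified by the work of a single processor.
Bolten, Moser and Speck showed that, for linear problems and with one sweep on
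each of two levels, it is a multigrid iteration for all time steps together.
Here the transfer operators act on each step separately, restriction commutes
with passing on the end value of a step, and each fine sweep starts from the
corrected end value of the preceding step. We give a shorter proof of this
theorem. Written in terms of the coarse correction, the local coarse sweep is
already one block row of the multigrid formula. No auxiliary lemma, no global
coarse collocation problem and no global FAS correction are needed. If the
interpolation is injective, the same identity shows that the coarse-grid formula
holds for all iterates only under the commutation condition.
\end{abstract}

\section{Introduction}

Once a spatial decomposition cannot keep further processors busy, the time
direction offers another source of concurrency. Many methods have been designed
to use it, see \cite{GanderWuZhou} for a survey. Parareal \cite{Lions} alternates
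a cheap serial propagator with an accurate parallel one. PFASST, due to Emmett
and Minion \cite{EmmettMinion}, replaces both propagators by sweeps of spectral
deferred corrections (SDC) \cite{Dutt} and couples the levels by the full
approximation scheme (FAS) \cite{Brandt}.

Methods of this kind are easier to analyze once they are recognized as iterations
for one large system. Gander and Vandewalle \cite{GanderVandewalle} identified
Parareal as a multigrid method. For linear two-level PFASST, the corresponding
result is the main theorem of Bolten, Moser and Speck \cite[Theorem~1]{BMS17}, see
also \cite{Moser}. It provides the iteration matrix behind their Fourier analysis
and their later convergence results \cite{BMS18}. Their proof rests on two lemmas,
which identify chains of sweeps with block Gau\ss-Seidel and block Jacobi
iterations. It expands the multigrid formula into an FAS cycle for a coarse
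collocation problem on the whole time domain. Finally, it compares the FAS
correction of that cycle with the local corrections which the processors compute.

The later accounts known to us start from this result. In \cite{BMS18} it is
quoted, and in \cite{SchoebelSpeck,Sander} the global FAS cycle serves as the
description of the algorithm. Gander, Lunet, Ruprecht and Speck \cite{GLRS} begin
with the two-level iteration for the scalar test equation and derive recurrences
from one time step to the next.

The goal of this note is to get from the local algorithm to the multigrid formula
directly. We keep the assumptions of \cite{BMS17}: a linear problem, two levels,
one sweep per level, step-wise transfer operators, a commutation condition on the
restriction, and corrected initial values for the fine sweep. The idea is to take
the coarse correction, instead of the coarse iterate, as the unknown on each
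processor before anything is assembled. This change of unknown is the classical
reason why FAS reduces to the correction scheme for linear problems
\cite{Brandt,Trottenberg}, and it is applied to a single time step in
\cite[Lemma~1]{BMS17}. Writing the coarse-grid correction as a recurrence over the
time steps is not new either, see \cite[Section~4]{GLRS}. Our contribution is the
observation that the local sweep, with its local FAS correction and the value it
receives, yields this recurrence in one line. The intermediate constructions of
\cite{BMS17} can therefore be dropped.

Section~\ref{sec:pfasst} fixes the notation and states the algorithm.
Section~\ref{sec:mg} contains the theorem, its proof and a discussion of the
assumptions. We conclude in Section~\ref{sec:outro}. References to numbered items
of \cite{BMS17} follow its arXiv version of March 2016.

\section{The Parallel Full Approximation Scheme in Space and Time}
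\label{sec:pfasst}

This section consists of definitions only. They follow
\cite[Section~2]{BMS17}, with shorter subscripts.

\subsection{Preliminaries and Notation}

Consider $u'=\matr{A}u$, $u(t_0)=u_0\in\R^N$, and time steps $[t_{l-1},t_l]$ of
length $\Delta t_l$ for $l=1,\dots,L$. Let $0\le s_1<\dots<s_M=1$ be quadrature
nodes with Lagrange polynomials $\ell_j$, and let $\matr{Q}$ have the entries
$q_{m,j}=\int_0^{s_m}\ell_j(s)\,\mathrm{d}s$. A vector $\vect{U}_l\in\R^{MN}$
collects the values at the $M$ nodes of step $l$. We call the last of them the
\emph{end value}. The collocation problem on step $l$ is
\[
  \matr{M}_l\vect{U}_l=\vect{b}_l,\qquad
  \matr{M}_l=\matr{I}-\Delta t_l\,\matr{Q}\otimes\matr{A},
\]
where $\vect{b}_l$ holds a copy of the initial value of the step at every node.
With the vector of ones $\vect{1}_M$ and the last unit vector $\vect{e}_M$, the
matrix
\[
  \matr{N}=(\vect{1}_M\vect{e}_M^T)\otimes\matr{I}_N
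\]
copies an end value to all nodes. We set $\vect{c}_1=\vect{1}_M\otimes u_0$ and
$\vect{c}_l=\vect{0}$ for $l>1$, and we agree that \emph{every term containing a
vector with step index $l-1=0$ is zero}. Consecutive steps are then coupled by
$\vect{b}_l=\vect{c}_l+\matr{N}\vect{U}_{l-1}$ for all $l$.

A tilde marks the coarse level, which has $\tilde M$ nodes and $\tilde N$ spatial
unknowns. On step $l$, a matrix $\matr{R}_l\in\R^{\tilde M\tilde N\times MN}$
restricts and a matrix $\matr{J}_l\in\R^{MN\times\tilde M\tilde N}$ interpolates.

\subsection{Spectral Deferred Corrections}

An SDC sweep with right-hand side $\vect{b}$ is the preconditioned Richardson
step
\[
  \vect{V}\mapsto\vect{V}+\matr{P}_l^{-1}(\vect{b}-\matr{M}_l\vect{V}),\qquad
  \matr{P}_l=\matr{I}-\Delta t_l\,\matr{Q}_\Delta\otimes\matr{A},
\]
where $\matr{Q}_\Delta$ is a lower triangular approximation of $\matr{Q}$, see
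\cite{Weiser}. Coarse sweeps use $\cmat{M}_l$ and $\cmat{P}_l$. Throughout,
$\matr{P}_l$ and $\cmat{P}_l$ are assumed to be invertible, so that the sweeps are
defined. No other property of these matrices will be used.

\subsection{The PFASST algorithm}
\label{sec:algorithm}

Processor $l$ is in charge of step $l$. The starting vectors $\vect{U}_l^0$ are
arbitrary, so any prediction phase may supply them. With one sweep per level,
iteration $k$ consists of the following operations.

\begin{enumerate}
\item Restrict the iterate and form the local FAS correction,
\begin{equation}\label{eq:tau}
  \cvec{U}_l^k=\matr{R}_l\vect{U}_l^k,\qquad
  \vect{\tau}_l^k=\cmat{M}_l\cvec{U}_l^k-\matr{R}_l\matr{M}_l\vect{U}_l^k.
\end{equation}
\item Wait for the new coarse end value of the predecessor, perform the coarse
sweep
\begin{equation}\label{eq:coarse}
  \cvec{U}_l^{\kh}=\cvec{U}_l^k+\cmat{P}_l^{-1}
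  \Bigl(\matr{R}_l\vect{c}_l+\cmat{N}\cvec{U}_{l-1}^{\kh}
        +\vect{\tau}_l^k-\cmat{M}_l\cvec{U}_l^k\Bigr),
\end{equation}
and pass its end value on. The first processor starts from the restricted initial
data $\matr{R}_1\vect{c}_1$.
\item Add the interpolated coarse correction to the iterate,
\begin{equation}\label{eq:correct}
  \vect{\delta}_l^k=\cvec{U}_l^{\kh}-\cvec{U}_l^k,\qquad
  \vect{U}_l^{\kh}=\vect{U}_l^k+\matr{J}_l\vect{\delta}_l^k,
\end{equation}
and correct the fine end value received from the predecessor in the same way,
\begin{equation}\label{eq:initial}
  \vect{b}_l^k=\vect{c}_l+\matr{N}\vect{U}_{l-1}^k
               +\matr{N}\matr{J}_{l-1}\vect{\delta}_{l-1}^k.
\end{equation}
\item Perform the fine sweep
\begin{equation}\label{eq:fine}
  \vect{U}_l^{k+1}=\vect{U}_l^{\kh}
  +\matr{P}_l^{-1}\Bigl(\vect{b}_l^k-\matr{M}_l\vect{U}_l^{\kh}\Bigr),
\end{equation}
and pass its end value on for the next iteration.
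\end{enumerate}

In \cite{BMS17} only space is coarsened, so that
$\matr{J}_l=\matr{I}_M\otimes\matr{J}_A$ with a spatial interpolation
$\matr{J}_A$. The last term of \eqref{eq:initial} is then the change of the coarse
end value, interpolated by $\matr{J}_A$ and copied to all nodes. This is step 2(c)
of the algorithm in \cite[Section~2.4]{BMS17}. For general $\matr{J}_l$,
rule \eqref{eq:initial} is the one used in the proof given there, see
\cite[Eq.~(23)]{BMS17}. We return to it in Remark~\ref{rm:transfer}.

\section{The multigrid form}
\label{sec:mg}

\subsection{The composite problem}

From now on, a vector without a step index is the stack of its $L$ blocks. The
next definition names the matrices that occur in the theorem.

\begin{definition}\label{def:composite}
The \textbf{composite collocation problem} is $\matr{M}\vect{U}=\vect{c}$. Its
matrix $\matr{M}$, the approximate block Jacobi preconditioner $\hat{\matr{P}}$ and
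the coarse approximate block Gau\ss-Seidel preconditioner $\cmat{P}$ have the
block rows
\[
  (\matr{M}\vect{V})_l=\matr{M}_l\vect{V}_l-\matr{N}\vect{V}_{l-1},\qquad
  (\hat{\matr{P}}\vect{V})_l=\matr{P}_l\vect{V}_l,\qquad
  (\cmat{P}\cvec{V})_l=\cmat{P}_l\cvec{V}_l-\cmat{N}\cvec{V}_{l-1}.
\]
The transfer operators are
$\matr{T}_F^C=\operatorname{diag}(\matr{R}_1,\dots,\matr{R}_L)$ and
$\matr{T}_C^F=\operatorname{diag}(\matr{J}_1,\dots,\matr{J}_L)$.
\end{definition}

Both preconditioners are block lower triangular with invertible diagonal blocks,
hence invertible.

\subsection{Assembling the iteration}

\begin{theorem}[Bolten, Moser and Speck]\label{th:main}
Let all $\matr{P}_l$ and $\cmat{P}_l$ be invertible and let
\begin{equation}\label{eq:commute}
  \cmat{N}\matr{R}_{l-1}=\matr{R}_l\matr{N},\qquad l=2,\dots,L.
\end{equation}
Then the linear two-level PFASST iteration \eqref{eq:tau}--\eqref{eq:fine}
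satisfies
\begin{align}
  \vect{U}^{\kh}&=\vect{U}^k+\matr{T}_C^F\cmat{P}^{-1}\matr{T}_F^C
     \bigl(\vect{c}-\matr{M}\vect{U}^k\bigr),\label{eq:cgc}\\
  \vect{U}^{k+1}&=\vect{U}^{\kh}+\hat{\matr{P}}^{-1}
     \bigl(\vect{c}-\matr{M}\vect{U}^{\kh}\bigr),\label{eq:smooth}
\end{align}
and its iteration matrix is
\begin{equation}\label{eq:T}
  \matr{T}_{\mathrm{PFASST}}
  =\bigl(\matr{I}-\hat{\matr{P}}^{-1}\matr{M}\bigr)
   \bigl(\matr{I}-\matr{T}_C^F\cmat{P}^{-1}\matr{T}_F^C\matr{M}\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Insert \eqref{eq:tau} into \eqref{eq:coarse}. The terms $\cmat{M}_l\cvec{U}_l^k$
cancel, and since
$\cvec{U}_{l-1}^{\kh}=\matr{R}_{l-1}\vect{U}_{l-1}^k+\vect{\delta}_{l-1}^k$, what
remains is
\begin{equation}\label{eq:key}
  \cmat{P}_l\vect{\delta}_l^k-\cmat{N}\vect{\delta}_{l-1}^k
  =\matr{R}_l\vect{c}_l+\cmat{N}\matr{R}_{l-1}\vect{U}_{l-1}^k
   -\matr{R}_l\matr{M}_l\vect{U}_l^k.
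\end{equation}
The left side is block $l$ of $\cmat{P}\vect{\delta}^k$. By \eqref{eq:commute},
the right side is block $l$ of $\matr{T}_F^C(\vect{c}-\matr{M}\vect{U}^k)$.
Solving for $\vect{\delta}^k$ turns \eqref{eq:correct} into \eqref{eq:cgc}.

By \eqref{eq:correct} and \eqref{eq:initial}, we have
$\vect{b}_l^k=\vect{c}_l+\matr{N}\vect{U}_{l-1}^{\kh}$. So the bracket in
\eqref{eq:fine} is block $l$ of $\vect{c}-\matr{M}\vect{U}^{\kh}$, which gives
\eqref{eq:smooth}. The two steps are affine maps, and \eqref{eq:T} is the product
of their linear parts.
\end{proof}

Thus PFASST is a two-grid cycle with an approximate coarse solve and one
post-smoothing step. A solution $\vect{U}$ of the composite problem is fixed by
both steps, so that
$\vect{U}^{k+1}-\vect{U}=\matr{T}_{\mathrm{PFASST}}(\vect{U}^k-\vect{U})$.

\begin{remark}
Theorem~\ref{th:main} is \cite[Theorem~1]{BMS17}. If all steps use the same
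restriction, \eqref{eq:commute} is the commutation condition as printed there. In
general, it is the block-wise form of that condition given in
\cite[Theorem~1]{BMS18}. The second line of \cite[Eq.~(18)]{BMS17} begins with
$\vect{U}^k$ in place of $\vect{U}^{\kh}$. This is a misprint: Eqs.~(19) and (23)
of that paper, as well as \cite{BMS18}, agree with \eqref{eq:smooth}.
\end{remark}

\begin{remark}
The earlier proof treats the coarse level in three stages: the Gau\ss-Seidel
lemma, the expansion of \eqref{eq:cgc} into a global FAS cycle, and the comparison
of global with local FAS corrections. Each stage has to account for the old coarse
end value $\cmat{N}\cvec{U}_{l-1}^k$, because this term sits in the composite
coarse collocation matrix. That matrix occurs neither in the algorithm nor in the
theorem. Without it the term appears only once, and \eqref{eq:key} replaces all
three stages.
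\end{remark}

\subsection{The assumptions}

Nothing in this subsection is needed for the proof above. Since \eqref{eq:key} was
derived without \eqref{eq:commute}, it also yields a converse.

\begin{corollary}\label{cor:converse}
Let all $\matr{P}_l$ and $\cmat{P}_l$ be invertible and let $\matr{T}_C^F$ be
injective. If the half-step computed by \eqref{eq:tau}--\eqref{eq:correct}
satisfies \eqref{eq:cgc} for every $\vect{U}^k$, then \eqref{eq:commute} holds.
\end{corollary}

\begin{proof}
By injectivity, \eqref{eq:cgc} implies
$\cmat{P}\vect{\delta}^k=\matr{T}_F^C(\vect{c}-\matr{M}\vect{U}^k)$. Subtracting
block $l$ of this equation from \eqref{eq:key} gives
$(\cmat{N}\matr{R}_{l-1}-\matr{R}_l\matr{N})\vect{U}_{l-1}^k=\vect{0}$ for
$l=2,\dots,L$, and $\vect{U}_{l-1}^k$ is arbitrary.
\end{proof}

Up to its sign, the matrix in the last line is the one by which the two FAS
corrections differ in \cite[Eqs.~(24) and (25)]{BMS17}.

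\begin{remark}\label{rm:transfer}
Let $\matr{R}_l=\matr{R}_Q\otimes\matr{R}_A$ for all $l$, where $\matr{R}_Q$
preserves constants and the last node, i.e.,
$\matr{R}_Q\vect{1}_M=\vect{1}_{\tilde M}$ and
$\vect{e}_{\tilde M}^T\matr{R}_Q=\vect{e}_M^T$. Then both sides of
\eqref{eq:commute} equal $(\vect{1}_{\tilde M}\vect{e}_M^T)\otimes\matr{R}_A$, as
noted in \cite[Remark~1]{BMS17}. This covers purely spatial coarsening.

For the interpolation, one might copy the coarse end value to all nodes first and
interpolate afterwards. This replaces the last term of \eqref{eq:initial} by
$\matr{J}_l\cmat{N}\vect{\delta}_{l-1}^k$ and adds
\[
  \matr{P}_l^{-1}\bigl(\matr{J}_l\cmat{N}-\matr{N}\matr{J}_{l-1}\bigr)
  \vect{\delta}_{l-1}^k
\]
to block $l$ of \eqref{eq:smooth}. If $\matr{J}_l=\matr{J}_Q\otimes\matr{J}_A$ for
all $l$ and $\matr{J}_Q$ preserves constants and the last node, both matrices in
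the bracket equal $(\vect{1}_M\vect{e}_{\tilde M}^T)\otimes\matr{J}_A$. The two
variants then coincide. In particular, they do so for purely spatial coarsening.
\end{remark}

\section{Conclusion and Outlook}
\label{sec:outro}

We derived the multigrid form of linear two-level PFASST, under the assumptions of
\cite{BMS17}, from the single identity \eqref{eq:key}. The Fourier analysis in
\cite{BMS17} and the convergence results in \cite{BMS18} take the matrix
\eqref{eq:T} as their starting point. We have not revisited them, and
Theorem~\ref{th:main} by itself makes no statement about convergence.

\paragraph{Several sweeps.}
Performing $n$ sweeps with a fixed right-hand side maps $\vect{V}$ to
$\vect{V}+\matr{B}_l(\vect{b}-\matr{M}_l\vect{V})$, where
$\matr{B}_l=\sum_{j=0}^{n-1}(\matr{I}-\matr{P}_l^{-1}\matr{M}_l)^j\matr{P}_l^{-1}$.
The same holds on the coarse level. If the matrices $\matr{B}_l$ and $\cmat{B}_l$
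are invertible, the proof therefore covers several sweeps between two
communications, with $\matr{B}_l^{-1}$ and $\cmat{B}_l^{-1}$ in place of
$\matr{P}_l$ and $\cmat{P}_l$.

\paragraph{Further variants.}
Hierarchies with more than two levels and nonlinear problems are not treated here.
For these it would be worth checking whether the local corrections again give the
shortest route to the global formulation.

\end{document}
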